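\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\tbar}{\overline{\theta}}

\title{A Short Proof that Maximum Likelihood\\ Finds the Graph of Epidemic Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the task of recovering a network from the infection times of independent
cascades. Netrapalli and Sanghavi showed that, under correlation decay, thresholding the
maximum-likelihood (ML) estimate identifies the $d$ parents of a node among $D$ candidates
after $O(d^2\log D)$ infections, the other parameters being fixed.

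We give a short, self-contained proof of their theorem. We evaluate the gradient of the
log-likelihood slightly {\em above} the true parameters. With high probability all its
coordinates are negative there, and one inequality with nonnegative terms then rules out
both false parents and missed ones. The proof also improves the bound: $d^2$ becomes $d$,
and the factor involving the weakest edge disappears.
\end{abstract}

\section{Introduction}

In an epidemic cascade, something that starts at a few nodes of a network is passed on
along its edges. The independent cascade model \cite{GLM01,KKT03} is a standard description
of such spreading, be it of a disease, a piece of news or the adoption of a product.

{\bf Structure Learning:} One can often record when each node was reached, but not by whom.
Netrapalli and Sanghavi \cite{NS12} asked how many such records determine the edges. Their
main theorem answers this for the plain ML estimator. It needs no penalty term and no
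condition on the Hessian of the likelihood, and the graph may have any shape. The purpose of
this paper is to prove that theorem more simply.

\subsection{Summary of Our Results}

{\bf (a) A shorter proof:} The proof in \cite{NS12} linearizes the log-likelihood at the
true parameters. There the partial derivatives belonging to the parents have mean zero, so
their signs are unknown. They must be shown to be small, and then multiplied by an a priori
upper bound on the estimate, which is proved separately. Altogether that proof uses four
families of concentration estimates, two of them through a conditional Azuma--Hoeffding
argument, followed by three lemmas on the optimizer.

We linearize at a slightly larger point, where every partial derivative has a known sign.
No a priori bound on the estimate is then needed. The proof reduces to a calculation with a
two-valued random variable, a Chernoff bound, and the single inequality \eqref{eq:key}.

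{\bf (b) A better bound:} With $\alpha$ the correlation decay coefficient and $p_{\min}$ the
probability of the weakest incoming edge, the factor $d^2/(\alpha^7p_{\min}^2)$ in the
sample complexity of \cite{NS12} becomes $d/\alpha^3$. At threshold $\eta$, every edge of
probability at least $4\eta$ is found, where \cite{NS12} requires more than
$\frac{8}{\alpha}(e^{2\eta}-1)$. We also repair a degenerate case: for extremely large
$\eta$ the statement in \cite{NS12} is false as printed (Remark (b) in
Section~\ref{sec:ml}).

\subsection{Related Work}

\noindent{\bf Learning graphs of epidemic cascades:} The closest work is \cite{NS12}, and we
know of no other proof of its theorem. We keep its parametrization and its use of
concavity. We also keep two of its observations: a non-parent is exposed when it is a seed
and no parent is, and a parent is revealed when it is the only possible infector. Other work
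falls into two groups.\\
{\em (a) likelihood methods:} Myers and Leskovec \cite{ML10} gave an earlier convex
formulation. Pouget-Abadie and Horel \cite{PH15} obtain a bound linear in the degree for an
$\ell_1$-penalized estimator, assuming a restricted eigenvalue condition. Daneshmand et
al.\ \cite{DGSS14} treat a penalized estimator in continuous time, assuming incoherence.\\
{\em (b) other estimators and models:} Abrahao et al.\ \cite{ACKP13} study continuous-time
cascades with one source. Zhang et al.\ \cite{ZCSZ21} estimate edge probabilities in closed
form from the first step of each cascade. Their analysis is elementary and does not need
correlation decay, but it does not concern the ML estimator, and its bound is cubic in the
inverse seeding probability.

\noindent{\bf Convex estimation:} Slawski and Hein \cite{SH13} showed, for least squares,
that a nonnegativity constraint can do the work of a penalty. Our shifted gradient is a dual
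certificate, a standard device for which Zhang and Zhang \cite{ZZ12} give a general
framework. Bounding a second moment by a multiple of the mean is the Bernstein condition of
learning theory \cite{BM06}. Our contribution is the choice of certificate, and the
observation that it satisfies this condition.

\section{System Model}

The setting is that of \cite{NS12}.

{\bf Independent cascades:} Each edge $(k,j)$ of a finite directed graph carries a
probability $p_{kj}>0$, and $p_{kj}=0$ for non-edges. Every node is independently a {\em
seed} with probability $q>0$ (written $p_{init}$ in \cite{NS12}). Seeds are infected at time
$0$. A node $k$ infected at time $t$ makes one attempt on each still uninfected child $j$.
The attempt succeeds with probability $p_{kj}$, independently of everything else, and any
success infects $j$ at time $t+1$. We write $T_j$ for the infection time of $j$, with
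$T_j=\infty$ if $j$ is never infected.

{\bf Observation model:} We see the infection times $t^u_j$ in a set $\U$ of $m$ independent
cascades. Fix a node $i$, write $p_j:=p_{ji}$, and let $\V:=\{j:p_j>0\}$ be its set of
parents. We are given a set $\mS\supseteq\V$ of candidates, not containing $i$, and want to
find $\V$.

{\bf Correlation decay:} We assume that, for some $\alpha\in(0,1)$, every node $j$ has
$\sum_k p_{kj}<1-\alpha$. This has the following consequence, noted in \cite{NS12} and
reproved in Appendix~\ref{app:decay}.

\begin{lemma}\label{lem:decay}
Every node $j$ satisfies $\PP[T_j<\infty]\le q/\alpha$.
\end{lemma}

\section{Maximum Likelihood}\label{sec:ml}

The true parameters are $\theta^*_j:=-\log(1-p_j)$, for $j\in\mS$. For a vector $\theta$ and
a set $B\subseteq\mS$, write $\theta(B):=\sum_{j\in B}\theta_j$. Simultaneous attempts on $i$
by the nodes of $B$ thus all fail with probability $e^{-\theta^*(B)}$.

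Let $f_j$ be the number of cascades with $t_j^u+1<t_i^u$. These are the cascades in which
$j$ was infected and visibly failed to infect $i$. Let $\U_+$ be the set of cascades with
$0<t_i^u<\infty$, and for $u\in\U_+$ let $A^u:=\{j\in\mS:t_j^u=t_i^u-1\}$ be the set of
possible infectors. Each $A^u$ contains a parent. The part of the log-likelihood that
involves the edges into $i$ is
\begin{equation}\label{eq:L}
L(\theta)~:=~-\sum_{j\in\mS}f_j\theta_j+\sum_{u\in\U_+}\log\left(1-e^{-\theta(A^u)}\right).
\end{equation}
We allow $\theta_j=\infty$, which is edge probability $1$, with $0\cdot\infty=0$. A
maximizer then always exists, by compactness.

\begin{algorithm}[h]
\caption{ML Algorithm for Node $i$ \cite{NS12}}
\label{algo:ML}
\begin{algorithmic}[1]
\STATE Let $\that$ be any maximizer of $L$ over $[0,\infty]^{\mS}$.
\STATE Return $\widehat{\V}:=\{j\in\mS:\that_j\ge\eta\}$.
\end{algorithmic}
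\end{algorithm}

\begin{theorem}\label{thm:main}
Let $d,D\ge1$ be integers with $|\V|\le d$, $|\mS|\le D$ and $dq\le\frac12$. Let $\eta>0$
and $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:m}
m~>~\frac{c}{q}\,\max\left\{1,\frac{d}{\alpha^3\eta^2}\right\}\log\frac{4D}{\delta},
\qquad c=320000 .
\end{equation}
Then, with probability greater than $1-\delta$, the output of Algorithm~\ref{algo:ML}\\
{\em (a)} contains only parents, i.e.\ $\widehat{\V}\subseteq\V$, and\\
{\em (b)} contains every parent $j$ with $p_j\ge4\eta$.
\end{theorem}

{\bf Proof:} See Appendix~\ref{app:ml}.

\medskip
\noindent{\bf Remarks:}

{\em (a)} Theorem 1 of \cite{NS12} counts $i$ itself in both sets, so there $d=|\V|+1$ and
$D=|\mS|+1$, and we may assume $D\ge2$. With $p_{\min}:=\min_{j\in\V}p_j$ and an absolute
constant $c'$, it assumes $dq<\frac12$ and
\begin{equation}\label{eq:NS}
m>\frac{c'}{q}\,K\log\frac{D}{\delta},\qquad K:=\frac{d^2}{\alpha^7\eta^2p_{\min}^2}.
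\end{equation}
It concludes (a), and (b) for the parents with $p_j>\frac8\alpha(e^{2\eta}-1)$. Now
\[
\frac{d}{\alpha^3\eta^2}\le K,\qquad
\log\frac{4D}{\delta}\le3\log\frac{D}{\delta},\qquad
4\eta\le\frac8\alpha(e^{2\eta}-1).
\]
So Theorem~\ref{thm:main} implies that statement, with $c'=3c$, whenever $K\ge1$. This
covers all $\eta\le d/(\alpha^{7/2}p_{\min})$, and in particular all $\eta\le1$.

{\em (b)} If $K<1$ then $\eta>1$, so claim (b) is vacuous, and Theorem~\ref{thm:main} gives
claim (a) with $K$ replaced by $1$. Some such correction is necessary. Take three nodes
$i,j,k$, the single edge $p_{ki}=\frac12$, $q=\frac15$ and $m=2$. With probability
$\frac{2}{125}\cdot\frac{8}{125}>10^{-3}$, the first cascade has seed set $\{j,k\}$ and
infects $i$, while the second has seed set $\{k\}$ and does not. The only maximizer is then
$(\that_j,\that_k)=(\infty,0)$, so the non-parent $j$ is returned at every threshold. Yet
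\eqref{eq:NS} holds with $\delta=10^{-3}$ once $\eta$ is large enough.

{\em (c)} The choice $\eta=p_{\min}/4$ recovers $\V$ exactly from
$O\big(\frac{d}{q\alpha^3p_{\min}^2}\log\frac{4D}{\delta}\big)$ cascades. Since
$p_{\min}<1/|\V|$, this still grows faster than linearly in the degree, and we do not claim
that it meets the lower bound of \cite{NS12}.

\section{Summary and Discussion}

We proved the ML guarantee of \cite{NS12} by comparing the estimate with a slightly inflated
copy of the true parameters. Two comments on the scope of the argument follow.

{\bf Correlation decay:} This assumption enters only through Lemma~\ref{lem:decay} and the
bound $\sum_jp_j\le1-\alpha$ at the node being learned.

{\bf Sharpness:} We made no attempt to optimize $c$ or the power of $\alpha$, and we leave
open whether the factor $\eta^{-2}$ can be reduced.

\appendix

\section{Correlation decay}\label{app:decay}

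\begin{proof}[Proof of Lemma \ref{lem:decay}]
Let $\pi:=\max_k\PP[T_k<\infty]$, attained at node $j$. If $j$ is infected, then either it is
a seed or some infected node made a successful attempt on it. Hence
$\pi\le q+\sum_k\pi p_{kj}\le q+(1-\alpha)\pi$.
\end{proof}

\section{Maximum Likelihood}\label{app:ml}

{\bf Idea:} Put $g(z):=1/(e^z-1)$, a positive decreasing function on $(0,\infty)$. By
\eqref{eq:L},
\begin{equation}\label{eq:grad}
\nabla_jL(\theta)~=~-f_j+\sum_{u\in\U_+:\,j\in A^u}g\big(\theta(A^u)\big).
\end{equation}
Let $\tbar$ be slightly larger than $\theta^*$ on $\V$, and zero elsewhere. The vector
$w:=-\nabla L(\tbar)$ should then be positive in every coordinate, small on $\V$ and large
off $\V$. Concavity gives $\langle w,\that\rangle\le\langle w,\tbar\rangle$, and the right
side is small, so $\that$ is small off $\V$. The slack in this inequality must be small too,
and that keeps $\that$ large on the strong parents.

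\noindent{\bf Roadmap to the proof:} Lemma~\ref{lem:chernoff} is the Chernoff bound.
Lemma~\ref{lem:moments} shows that it applies to $w$, and bounds the mean of $w$.
Section~\ref{app:proof} deduces the theorem.

\subsection{Two Lemmas}

\begin{lemma}\label{lem:chernoff}
Suppose $|X|\le1$ and $\EE X^2\le\EE X=:\nu$ (for example, $X$ is an indicator). Then the
sum of $m$ independent copies of $X$ lies in $[\frac12m\nu,\frac32m\nu]$, except with
probability at most $2e^{-m\nu/16}$.
\end{lemma}

\begin{proof}
Let $\lambda=\pm\frac14$. As $e^z\le1+z+z^2$ for $|z|\le1$, we have
$\EE e^{\lambda(X-\nu)}\le e^{-\lambda\nu}(1+\lambda\nu+\lambda^2\nu)\le e^{\nu/16}$. By
Markov's inequality, each tail has probability at most $e^{m\nu/16-m\nu/8}$.
\end{proof}

For $j\in\mS$, let $\mE_j$ be the event that $j$ is a seed and no other node of
$\V\cup\{i\}$ is. Then
\begin{equation}\label{eq:seed}
\PP[\mE_j]~\ge~q(1-q)^{d+1}~\ge~q(1-q)(1-dq)~\ge~q/4 .
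\end{equation}
Given $0<\epsilon\le\frac12$, set $\kappa:=\epsilon/(2d)$ and
\[
\tbar:=\theta^*+\gamma,\qquad
\gamma_j:=\begin{cases}\epsilon\,(p_j+1/d)&\text{if }j\in\V,\\ 0&\text{otherwise.}\end{cases}
\]
Note that $\sum_j\gamma_j\le2\epsilon\le1$. Let $B_t:=\{j\in\mS:T_j=t\}$. By
\eqref{eq:grad}, $w=-\nabla L(\tbar)$ is the sum of $m$ independent copies of the vector $W$
given by
\[
W_j:=\begin{cases}
1&\text{if }T_j+1<T_i,\\
-g\big(\tbar(B_{T_j})\big)&\text{if }T_j+1=T_i<\infty,\\
0&\text{if }T_j\ge T_i.
\end{cases}
\]

\begin{lemma}\label{lem:moments}
The vector $W$ has the following properties.
\begin{itemize}
\item[(a)] For every $j\in\mS$, the variable $\kappa W_j$ satisfies the hypotheses of
Lemma~\ref{lem:chernoff}.
\item[(b)] $\EE W_j\ge q/4$ for $j\notin\V$, and $\EE W_j\ge\alpha\epsilon q/16$ for
$j\in\V$.
\item[(c)] $\sum_j\tbar_j\,\EE W_j\le2\epsilon q/\alpha$.
\end{itemize}
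\end{lemma}

\begin{proof}
Condition on the cascade up to time $t$, and suppose that $T_i>t$. Put
\[
x:=\theta^*(B_t),\qquad y:=\tbar(B_t),\qquad P:=1-e^{-x},\qquad Q:=1-e^{-y}.
\]
Let $j\in B_t$. With probability $P$, node $i$ is infected at time $t+1$ and
$W_j=-g(y)=1-1/Q$. Otherwise $W_j=1$. The conditional mean of $W_j$ is therefore
\[
\mu_t:=1-P/Q~\ge~0,
\]
read as $\mu_t=1$ if $B_t$ contains no parent. Thus
$\EE W_j=\EE\sum_{t<T_i}\mathbf{1}\{j\in B_t\}\,\mu_t$. Below we use $1-e^{-z}\ge z/2$ for
$z\in[0,1]$.

(a) It suffices to show that, under the conditioning, $|W_j|\le1/\kappa$ and $W_j$ has
second moment at most $\mu_t/\kappa$. If $B_t$ contains no parent, then $W_j=1$ and this is
clear. Otherwise $y-x\ge\epsilon/d$, so
\[
Q-P=(1-P)\big(1-e^{-(y-x)}\big)\ge\kappa(1-P).
\]
In particular $Q\ge\kappa$, which gives $|W_j|\le1/\kappa$. Since $P(1-Q)/Q\le1-P$, the
second moment is
\[
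(1-P)+P\Big(\frac{1-Q}{Q}\Big)^2~\le~(1-P)\Big(1+\frac{1-Q}{Q}\Big)~=~\frac{1-P}{Q}
~\le~\frac{\mu_t}{\kappa}.
\]

(b) Keep only the term $t=0$ on the event $\mE_j$, and use \eqref{eq:seed}. If $j\notin\V$,
then $\mu_0=1$ on this event. If $j\in\V$, then $P=p_j$ and
$Q-P=(1-p_j)(1-e^{-\gamma_j})\ge\alpha\epsilon P/2$, so
$\mu_0\ge1-(1+\alpha\epsilon/2)^{-1}\ge\alpha\epsilon/4$.

(c) We have $y\mu_t\le y-x=\gamma(B_t)$. Indeed, both sides vanish if $B_t$ contains no
parent, and otherwise $P/Q\ge x/y$ because $(1-e^{-z})/z$ is decreasing. By
Lemma~\ref{lem:decay},
\[
\sum_j\tbar_j\,\EE W_j~=~\EE\sum_{t<T_i}\tbar(B_t)\,\mu_t
~\le~\sum_j\gamma_j\,\PP[T_j<\infty]~\le~\frac{2\epsilon q}{\alpha}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:proof}

Assume that $\eta\le12/\alpha$; larger thresholds are treated at the end. Take
$\epsilon:=\alpha\eta/25<\frac12$, and call a parent $j$ {\em strong} if $p_j\ge4\eta$. If
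there is a strong parent, then $\eta\le\frac14$.

{\bf Concentration:} Apply Lemma~\ref{lem:chernoff} to $\kappa W_j$ for each $j\in\mS$, and
to the indicator of $\mE_j\cap\{T_i=1\}$ for each strong $j$. These indicators have mean
$\PP[\mE_j]\,p_j\ge q\eta$. So we have at most $2D$ variables, each of mean at least
$\kappa\alpha\epsilon q/16=\alpha^3\eta^2q/(20000\,d)$. By \eqref{eq:m}, a union bound and
Lemma~\ref{lem:moments}, the following hold with probability greater than $1-\delta$:
\begin{itemize}
\item[(i)] $w_j>0$ for all $j\in\mS$, and $w_j\ge mq/8$ for $j\notin\V$;
\item[(ii)] $\langle w,\tbar\rangle\le3m\epsilon q/\alpha<mq\eta/8$;
\item[(iii)] for each strong $j$, at least $mq\eta/2$ cascades $u\in\U_+$ have
$A^u\cap\V=\{j\}$.
\end{itemize}

{\bf The inequality:} We have $L(\that)\ge L(\tbar)>-\infty$ and $f_j\ge w_j>0$ for all $j$.
Hence $\that$ is finite, every $\that(A^u)$ is positive, and $L$ is differentiable at
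$\that$. Optimality gives $\langle\nabla L(\that),\tbar-\that\rangle\le0$, that is,
$\langle\nabla L(\that)-\nabla L(\tbar),\tbar-\that\rangle\le\langle w,\tbar-\that\rangle$.
By \eqref{eq:grad} and (ii), this reads
\begin{equation}\label{eq:key}
\sum_{j\in\mS}w_j\that_j
+\sum_{u\in\U_+}\Big(g\big(\that(A^u)\big)-g\big(\tbar(A^u)\big)\Big)
\Big(\tbar(A^u)-\that(A^u)\Big)
~\le~\langle w,\tbar\rangle~<~\frac{mq\eta}{8}.
\end{equation}
Every term on the left is nonnegative, by (i) and because $g$ is decreasing.

{\bf Claim (a):} By (i), the first sum in \eqref{eq:key} is at least
$\frac{mq}{8}\,\that(\mS\setminus\V)$. Hence $\that(\mS\setminus\V)<\eta$, and no non-parent
is returned.

{\bf Claim (b):} Suppose that $j$ is strong and $\that_j<\eta$. Each cascade in (iii) then
has $\that(A^u)\le\that_j+\that(\mS\setminus\V)<2\eta$, while
$\tbar(A^u)\ge\theta_j^*\ge p_j\ge4\eta$. Its term in the second sum is thus at least
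\[
\big(g(2\eta)-g(4\eta)\big)\cdot2\eta~\ge~\eta\,g(2\eta)~\ge~\tfrac14,
\]
because $g(2z)\le g(z)/2$ and $e^z-1\le2z$ for $0<z\le1$. By (iii), the second sum is at
least $mq\eta/8$, contradicting \eqref{eq:key}.

{\bf Large thresholds:} If $\eta>12/\alpha$, only claim (a) needs proof. Apply
Lemma~\ref{lem:chernoff} to the indicators of $\mE_j$ and of $\{T_j<\infty\}$ for
$j\in\mS\setminus\V$. Their means lie in $[q/4,q/\alpha]$, and $\mE_j$ forces $T_j+1<T_i$.
So, except with probability at most $4De^{-mq/64}<\delta$, each such $j$ has $f_j\ge mq/8$
and belongs to at most $3mq/(2\alpha)$ of the sets $A^u$. In particular $\that_j$ is finite.
If $\that_j\ge\eta$, then \eqref{eq:grad} and $g(z)\le1/z$ (with $g(\infty)=0$) give
$\nabla_jL(\that)\le-mq/8+3mq/(2\alpha\eta)<0$. Decreasing $\that_j$ would then increase
$L$, which is impossible. \hfill$\blacksquare$

\end{document}
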